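# PLANS WITHOUT POLICIES: THE LIMITS OF PREDICATE LEARNING IN PLANNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A general policy can be learned as a predicate over states and actions, and its failures are commonly addressed with more expressive architectures. We ask whether enough expressive power yields a policy for every domain in which planning is easy. Under standard assumptions, it does not. We give a STRIPS domain with unary and binary predicates, reversible actions, no dead ends, and a planner that solves every state in linear time. If subexponentially secure one-way functions exist and the polynomial hierarchy is infinite, no polynomial-size circuits compute a general policy for this domain, even if executions may be arbitrarily long. For efficient policies on sampled instances we obtain an exact characterization: planners can always be replaced by policies if and only if one-way functions do not exist. The positive direction rests on an unconditional construction that turns an accurate predictor of a planner's actions into a deterministic, cycle-free policy, without requiring optimal plans.

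## 1 INTRODUCTION

A general policy selects actions from the current state and goal, and must do so successfully on all instances of a domain. Progress in learning such policies has followed the expressive power of the learners. Graph neural networks are limited by two-variable logic with counting (Ståhlberg et al., 2022), and some domains need a third variable (Ståhlberg et al., 2025). Anonymous (2027) casts policy learning as predicate learning and introduces Neural Description Logic Machines (NDLMs), which capture three-variable logic and are extended with transitive closure for several domains.

This progression raises the question of where it ends. Domains in which planning is hard are not expected to have efficient policies. The natural target is the class of domains in which planning is easy, and one might hope that a sufficiently expressive architecture covers all of them.

We show that the reduction to predicate learning itself falls short of this target. A planner can use information from a state that it has already left, while a predicate of the current state has to recompute it. In a fully observable domain this makes no difference to what is possible in principle. It does make a difference to what can be done efficiently, and on average the difference arises exactly when one-way functions exist.

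## 2 THE TASK: FROM PLANNERS TO POLICIES

A domain is a fixed set of STRIPS action schemas together with a class of instances. States include the objects, the static atoms, and the goal, so the goal test depends only on the state. Plans and executions end at their first goal state. A domain is *tractable* if a polynomial-time planner returns a plan from every solvable state that is reachable in one of its instances.

**Definition 2.1** (General policy). A policy $\pi$ assigns to each state a set of applicable actions. It is *general* if, in every instance, every maximal execution that follows $\pi$ reaches the goal. It is *polynomial* if $a\in\pi(s)$ is decided by a family of polynomial-size circuits.

Generality is defined as in Anonymous (2027) and places no bound on the length of executions. Polynomial policies include NDLMs with or without transitive closure, and any network that is evaluated in polynomially many bit operations. They also include greedy policies for polynomial-time value functions, polynomial lookahead, and replanning at each step.

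For the average case, a *sampler* is a probabilistic polynomial-time algorithm that maps $1^n$ to a solvable instance.

**Definition 2.2** (Efficient policy). An efficient policy is a probabilistic polynomial-time algorithm together with a polynomial horizon $H(n)$. It receives $1^n$, the current state, and a random seed that is drawn once, independently of the instance. It returns an applicable action or stops. It *succeeds* if it reaches the goal within $H(n)$ steps.

A policy *with memory* can also read and rewrite a register that persists between steps. Policies have no memory unless this is stated.

## 3 THE REWIND DOMAIN

In REWIND, the agent steps forward and backward through a program and has to reach its first line. The *store* is a vector of Boolean cells. An *instruction* has the form $c:=h(a,b)$, where $h$ is a binary Boolean function and $c\notin\{a,b\}$. A *body* is a list of $L$ instructions, and it computes a map $F$ from stores to stores.

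The program runs the body once and then loops over it forever. It has lines $0,\dots,2L-1$, and line $\ell$ holds instruction $\ell \bmod L$. Each line is followed by the next one, except that line $2L-1$ is followed by line $L$. A state is a pair $(\ell,x)$ of a line and a store. Any state may be initial, and the goal is $\ell=0$.

A *forward* action executes the current instruction and moves to the following line. We write $\varphi$ for this map on states. A *backward* action moves from $s$ to any $s'$ with $\varphi(s')=s$.

Formally, for each $(u,v,w,o)\in\{0,1\}^4$ there are two schemas with arguments $(p,p',a,b,c)$. Both require

$$\mathit{next}(p,p'),\ \mathit{in}_1(p,a),\ \mathit{in}_2(p,b),\ \mathit{out}(p,c),\ \mathit{table}_{uvw}(p),\ \mathit{val}_u(a),\ \mathit{val}_v(b),$$

where the static atom $\mathit{table}_{uvw}(p)$ says that $h(u,v)=w$ on line $p$. They differ as follows, with deletes applied before adds.

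| Schema | Also requires and deletes | Adds |
|---|---|---|
| forward | $\mathit{at}(p),\ \mathit{val}_o(c)$ | $\mathit{at}(p'),\ \mathit{val}_w(c)$ |
| backward | $\mathit{at}(p'),\ \mathit{val}_w(c)$ | $\mathit{at}(p),\ \mathit{val}_o(c)$ |

All predicates are unary or binary. Since $p$ determines the other arguments, the actions are unary in STRIPS+. The domain therefore fits the input and output format of NDLMs.

**Proposition 3.1.** Every transition of REWIND can be undone by one action. From every state, a plan with at most $3L$ actions can be found in linear time.

*Proof.* The first claim holds by definition. For the second, step forward until line $L$ is reached. Go once around the loop, recording the $L$ overwritten bits. Then step backward through lines $L-1,\dots,0$, restoring the recorded bits in reverse order. This is possible because these lines hold the same instructions as the loop. □

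Calling this planner again after every action only moves the agent around the loop forever.

## 4 RELATED WORK

**Limits of architectures.** The expressivity bounds of Ståhlberg et al. (2022; 2025) and Anonymous (2027) concern particular logics, and can be escaped by using a stronger one. Our lower bounds apply to every polynomial-size architecture, equivariant or not.

**Limits of reactive plans.** Selman (1994) and Jonsson et al. (2000) give conditional lower bounds on universal plans, for optimal Blocksworld and for general propositional planning. In both cases the underlying planning problem is already hard. A recent preprint (arXiv:2612.30682) separates planning models from planless ones by the number of oracle queries. We know of no earlier superpolynomial separation for an explicit STRIPS domain in which every state is easy to solve. Drexler et al. (2026) study policies that guide a search over choices, a model that our lower bounds do not address.

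**Techniques.** The lower bounds use forward-secure generators (Bellare & Yee, 2003) and the tree of Goldreich et al. (1986). Deriving small circuits from excluded answer vectors goes back to Amir et al. (2003). We do this by double sampling (Vapnik & Chervonenkis, 1971) and a minimax argument as in Moran & Yehudayoff (2016). The positive result uses the occupancy argument of Derman & Strauch (1966) and the stacks of Wilson (1996), with a flow argument like that of Dohrau et al. (2017).

## 5 FROM PREDICTIONS TO POLICIES

Consider a finitely supported distribution over instances together with plans $s_0,a_0,\dots,s_\tau$, which need not be optimal. Let $\mu(s,a)$ be the expected number of times that the plan takes $a$ in $s$, and put

$$\mu(s)=\sum_a\mu(s,a),\qquad \pi^*(a\mid s)=\mu(s,a)/\mu(s)\quad\text{for }\mu(s)>0.$$

The soft predicate $\pi^*$ minimizes the expected cross-entropy when the label says whether the plan took $a$. A *predictor* $\pi$ assigns to each state a distribution over the applicable actions and "stop". Its error is

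$$\eta=\sum_s\mu(s)\,\mathrm{TV}\big(\pi(\cdot\mid s),\pi^*(\cdot\mid s)\big),$$

where TV is total variation distance.

Taking the highest-scoring action can fail even when $\eta=0$. Suppose that the plans $uvwg$, $vwug$, and $wuvg$ are equally likely, where $g$ is the goal. Each move of the cycle $u\to v\to w\to u$ then has score $2/3$, so the cycle is never left. The following theorem removes this problem.

Call $V$ *descending* if it takes values in $\mathbb N\cup\{\infty\}$ and every non-goal state of finite value has a successor of smaller value. The policy that allows exactly the actions decreasing $V$ then reaches the goal within $V(s)$ steps whenever $V(s)<\infty$.

**Theorem 5.1** (Cycle-free imitation). For every predictor $\pi$ and horizon $H$, there are functions $V_\rho$, indexed by a seed $\rho$, such that:

1. $V_\rho$ is descending for every $\rho$.
2. $V_\rho(s)$ is computed deterministically, with at most $H$ calls to a sampling algorithm for $\pi$ and polynomial overhead.
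3. Over a random seed and instance,
$$\Pr[V_\rho(s_0)=\infty]\le\eta+\frac{\mathbb E\tau}{H},\qquad \mathbb E\big[V_\rho(s_0);\,V_\rho(s_0)<\infty\big]\le\mathbb E\tau+\eta H.$$

The proof is in Appendix B.1.

## 6 EXISTENCE OF POLICIES

The assumptions below are defined in Appendix A.

**Theorem 6.1** (A tractable domain with no general policy). Suppose that subexponentially secure one-way functions exist and that the polynomial hierarchy is infinite. Then REWIND has no polynomial general policy.

Some assumption is necessary. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, goal distances in every tractable domain are computed by polynomial-size circuits, which gives an optimal polynomial policy.

The main difficulty is that executions may be exponentially long. The policy can keep circling the loop until it meets a store that it is able to rewind, so the proof needs an orbit of $F$ on which it *never* succeeds. Iterating a pseudorandom generator does not guarantee this, since its security says nothing about the cycle in which the orbit ends. We instead close the orbit by periodically recomputing its seeds as the answers to PSPACE questions. A policy that succeeds somewhere on every such orbit reveals enough about these answers to collapse the hierarchy.

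**Theorem 6.2** (Exact condition for efficient policies).

(*Lower bound*) If one-way functions exist, there is a sampler for REWIND on which every efficient policy has negligible success probability, even with $O(\log n)$ bits of memory.

(*Upper bound*) Suppose that one-way functions do not exist. For every tractable domain, polynomial-time planner, sampler, and constant $c\in\mathbb N$, some efficient policy succeeds with probability at least $1-n^{-c}$ for infinitely many $n$. This policy is deterministic and cycle-free once its seed is fixed. For these $n$, its expected number of steps exceeds that of the planner by at most $n^{-c}$.

Hence one-way functions exist if and only if some tractable domain has a sampler on which every efficient policy has negligible success probability. The proofs are in Appendices B.2–B.4.

## 7 CONCLUSIONS

Under the stated assumptions, no polynomial-size architecture makes predicate learning complete for tractable planning. Memory does close the gap. A controller that stores the initial state and a step counter can replay the planner, using space quadratic in the number of objects when predicates are at most binary. A fixed number of control states and object pointers is not enough for an efficient policy, by Theorem 6.2.

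The results have two limitations. REWIND is a constructed domain, and we make no claim about the standard benchmarks. Also, the policies in the positive results simulate the action model and may read object names, so they need not be NDLMs.

## A EXTENDED BACKGROUND

A polynomial-time family $f_n:\{0,1\}^{\mathrm{poly}(n)}\to\{0,1\}^*$ is *one-way* if every probabilistic polynomial-time algorithm, given $1^n$ and $f_n(R)$ for uniform $R$, finds a preimage with negligible probability. It is *subexponentially secure* if, for some $\gamma>0$ and all large $n$, circuits of size $2^{n^\gamma}$ do so with probability at most $2^{-n^\gamma}$. We use four published results.

**Generators** (Håstad et al., 1999). If one-way functions exist, there is a polynomial-time map $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ whose output on a uniform seed is computationally indistinguishable from uniform. In the subexponential case, there is $\delta>0$ such that circuits of size $2^{\kappa^\delta}$ have distinguishing advantage at most $2^{-\kappa^\delta}$ for all large $\kappa$. We may take $1/\delta$ to be an integer.

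**Distributional inversion** (Impagliazzo & Luby, 1989). Suppose that one-way functions do not exist. For every polynomial-time family $f_n$ and polynomial $p$, there is a probabilistic polynomial-time $I$ such that $(R,f_n(R))$ and $(I(1^n,f_n(R)),f_n(R))$ are within total variation distance $1/p(n)$ for infinitely many $n$.

**Shattering** (Sauer, 1972). If no projection of $\mathcal L\subseteq\{0,1\}^N$ to $r$ coordinates is all of $\{0,1\}^r$, then $|\mathcal L|\le(N+1)^r$.

**Collapse** (Yap, 1983). If $\Pi_k^p\subseteq\Sigma_k^p/\mathrm{poly}$ for some $k\ge1$, then the polynomial hierarchy collapses.

## B THEORETICAL DETAILS

### B.1 PROOF OF THEOREM 5.1

**Construction.** Choose a binary field whose elements are long enough to encode a pair $(u,j)$ of a state and a number $j\le H$, and to supply the coins for one call to $\pi$. The seed $\rho$ is a uniformly random polynomial of degree below $H$ over this field. Its values are uniform and $H$-wise independent. The *entry* $(u,j)$ is the output of $\pi$ in state $u$ with coins $\rho(u,j)$.

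The walk $W(s)$ starts in $s$ and follows entry $(u,j)$ on its $j$-th visit to a non-goal state $u$. Let $V_\rho(s)$ be its length if it reaches a goal within $H$ steps, and $\infty$ otherwise. This gives claim 2.

**Descent.** Let $1\le V_\rho(s)=k<\infty$. Regard the $k$ entries used by $W(s)$ as arrows between states. Delete the last arrow used at $s$, and let $s'$ be its head. Call the set of remaining arrows $E$.

At each non-goal state $u$, the arrows of $E$ that leave $u$ are $(u,1),\dots,(u,N(u))$ for some $N(u)\ge0$. Before the deletion, the number of departures from $u$ was the number of arrivals plus $[u=s]$. After it,

$$N(u)=\mathrm{indeg}_E(u)+[u=s'].\tag{1}$$

Suppose that $W(s')$ asks for an entry outside $E$, and consider the first time it does. It is then making visit number $N(u)+1$ to some non-goal state $u$. Each of these visits is either the start of the walk or an arrival along a distinct arrow of $E$, which contradicts (1).

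So $W(s')$ uses only entries of $E$, each at most once, and none of them is "stop". Thus $V_\rho(s')\le k-1$, which proves claim 1.

**Performance.** The first $H$ steps of $W(s_0)$ evaluate $\rho$ at distinct points. They are therefore distributed as an execution of $\pi$ with fresh coins.

Let $\mu_0$ be the initial distribution and $P$ the transition matrix of $\pi^*$, both restricted to non-goal states. Executions of $\pi^*$ stay in the support of $\mu$ until they reach a goal. Counting the arrivals of the plans gives $\mu=\mu_0+\mu P$, and iterating gives $\sum_{t\ge0}\mu_0P^t\le\mu$. So $\pi^*$ visits each non-goal state $s$ at most $\mu(s)$ times in expectation, and its expected execution length is at most $\mathbb E\tau$.

Couple the executions of $\pi$ and $\pi^*$ maximally at each step until they differ. By the bound on visits, they differ with probability at most $\eta$. The execution of $\pi^*$ is longer than $H$ with probability at most $\mathbb E\tau/H$. A finite value $V_\rho(s_0)$ equals the length of that execution if the two agree, and is at most $H$ otherwise. Both inequalities of claim 3 follow. □

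### B.2 POLICIES FOR REWIND INVERT THE BODY

Fix a body $F$ and a policy $\pi$, with its seed if it has one. Define a test $\mathrm{Inv}_H(y)$ on stores $y$ as follows. For each $e<L$ and each content of the policy's register, run $\pi$ for at most $H$ steps from $\varphi^e(L,y)$. Accept if some visited state has a store $x$ with

$$F(F(x))=F(y).\tag{2}$$

**Proposition B.1.** Let the initial state be $(L,y_0)$, and write $y_a=F^a(y_0)$.

1. The probability that $\pi$ reaches the goal within $H$ steps is at most $H\sum_{a=0}^H\Pr[\mathrm{Inv}_H(y_a)\text{ accepts}]$.
2. If $\pi$ is deterministic, has no memory, and reaches the goal after any number of steps, then $\mathrm{Inv}_{2L}(y_a)$ accepts for some $a\ge0$.

*Proof.* Let $o_i=\varphi^i(L,y_0)$. Along an execution, maintain counters $i$ and $j$, both initially zero. A backward step increments $j$. A forward step decrements $j$ if $j>0$, and increments $i$ otherwise. The current state $s$ always satisfies $\varphi^j(s)=o_i$.

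In a successful execution, let $t$ be the last time at which $j=0$. The state at time $t$ is $o_i$, and $i$ does not change afterwards. Write $i=aL+e$ with $0\le e<L$, so that $o_i$ is on line $L+e$. At the goal we have $j\ge L+e$, because that many forward steps are needed to get from line 0 to line $L+e$.

Since $j$ changes by at most one per step, some state $s$ after time $t$ has $j=L+e$. Its line is a multiple of $L$, and $\varphi^{2L}(s)=o_{(a+1)L}=(L,F(y_a))$. Its store therefore satisfies (2) with $y=y_a$.

For claim 1, fix $t<H$ and condition on any history up to time $t$ that ends with $j=0$. The continuation is distributed as one of the runs made by $\mathrm{Inv}_H(y_a)$, where $a=\lfloor i/L\rfloor\le H$. So it meets a store satisfying (2) within the horizon with probability at most $\Pr[\mathrm{Inv}_H(y_a)\text{ accepts}]$. Summing over $t$ proves the claim.

For claim 2, a successful execution of such a policy never repeats a state. A forward step directly after a backward step would repeat one. All steps after time $t$ are therefore backward, and $s$ is reached after $L+e<2L$ of them. The test reproduces these steps. □

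Call $F$ *locked* if the store has two fields, new and old, of $2\kappa$ bits each, such that for all stores $x$,

$$\mathrm{new}(F(x))\in\mathrm{Im}\,G,\qquad \mathrm{old}(F(x))=\mathrm{new}(x).$$

For a locked body, comparing the old fields in (2) gives $\mathrm{new}(y)=\mathrm{new}(F(x))\in\mathrm{Im}\,G$. Consequently,

$$\text{if }\mathrm{new}(y)\text{ is uniformly distributed, then }\Pr[\mathrm{Inv}_H(y)\text{ accepts}]\le2^{-\kappa}.\tag{3}$$

We describe bodies by circuits. A circuit is compiled by evaluating its gates into scratch cells, copying the outputs back, and setting the scratch cells to zero. The resulting body ignores the initial scratch values, so compilation preserves being locked.

### B.3 PROOF OF THEOREM 6.1

Suppose that REWIND has a polynomial general policy. Always taking its first allowed action gives a deterministic one. Let $\chi$ be the characteristic function of the PSPACE-complete language of true quantified Boolean formulas. We show that $\chi$ can be computed in polynomial time with advice and a $\Sigma_3^p$ oracle.

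Take $G$ and $\delta$ from Appendix A. For large $m$, put

$$d=m^3,\qquad T=2^d,\qquad \kappa=(3d)^{1/\delta},\qquad r=2\kappa.$$

For $z=(z_1,\dots,z_r)\in(\{0,1\}^m)^r$, let $\chi(z)\in\{0,1\}^r$ be the vector of answers. Write $\sigma_0,\sigma_1$ for the two halves of a vector $\sigma\in\{0,1\}^r$.

#### B.3.1 A BODY WITH A CLOSED ORBIT

The body combines a slow process that computes seeds with a fast process that consumes them.

**Slow process.** Given a bit $b$ and read-only access to $z$, a machine writes $\chi(z)_b$ from left to right into a $\kappa$-bit buffer that it never reads. It evaluates the formulas one at a time in space $O(m^2)$. Its configuration, which includes $b$ and the head positions but neither $z$ nor the buffer, fits in $d$ bits. It therefore finishes within $T$ steps, after which it idles.

**Fast process.** A seed labels the root of a complete binary tree of depth $d$. The children of a node with label $v$ are labeled by the two halves of $G(v)$. Number the leaves $0,\dots,T-1$. The *stack at time* $t$ lists the root labels of the maximal subtrees all of whose leaves have numbers at least $t$.

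At time 0 the stack holds the seed. For $1\le t\le T$, it holds the labels of the right siblings along the path to leaf $t-1$. From $t<T$ and the stack at time $t$, at most $d$ evaluations of $G$ give the label of leaf $t$ and the stack at time $t+1$.

**The body.** A store has the fields $(b,t,u,\mathrm{buffer},\mathrm{stack},\mathrm{new},\mathrm{old})$, where $u$ is a configuration of the slow process. The body $F_z$ does the following.

1. If $t\ge T$, flip $b$, set $t=0$, and let the stack consist of the buffer's content. Then clear the buffer and restart the slow process on the bit $1-b$.
2. Compute the label $k$ of leaf $t$ and update the stack. Set $\mathrm{old}:=\mathrm{new}$ and then $\mathrm{new}:=G(k)$.
3. Advance the slow process by one step and increment $t$.

The stack is stored in $d$ slots padded with zeros, and invalid configurations $u$ are left unchanged. So $F_z$ is defined on all stores and is locked. It can be constructed from $z$ in time polynomial in $m$.

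A *tag* is a tuple $w=(b,t,u,j)$ with $b\in\{0,1\}$, $1\le t\le T$, $u\in\{0,1\}^d$, and $0\le j\le\kappa$. There are $2^{2d+1}(\kappa+1)$ tags. For an arbitrary $\sigma\in\{0,1\}^r$, let $k_{b,i}$ be the label of leaf $i$ under the seed $\sigma_b$. Define a store $Y(\sigma,w)$ as follows:

- The fields $b,t,u$ are those of $w$, and the scratch cells are zero.
- The buffer holds the first $j$ bits of $\sigma_{1-b}$, followed by zeros.
- The stack is the stack at time $t$ under the seed $\sigma_b$.
- The field new is $G(k_{b,t-1})$.
- The field old is $G(k_{b,t-2})$ if $t\ge2$, and $G(k_{1-b,T-1})$ if $t=1$.

This store is computable from $(\sigma,w)$ in polynomial time.

Let $y_0=Y(\chi(z),(0,1,u,j))$, where $u$ and $j$ describe the slow process after its first step on the bit 1. While the fast process consumes the seed $\chi(z)_b$, the slow process writes $\chi(z)_{1-b}$, and it has finished by the time step 1 applies. By induction,

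$$\text{every store }F_z^a(y_0),\ a\ge0,\text{ equals }Y(\chi(z),w)\text{ for some tag }w.\tag{4}$$

#### B.3.2 THE POLICY EXCLUDES AN ANSWER VECTOR

Using the test for the body $F_z$, define

$$B_z=\{\sigma\in\{0,1\}^r:\ \mathrm{Inv}_{2L}(Y(\sigma,w))\text{ accepts for some tag }w\}.$$

**Proposition B.2.** The relation $\sigma\in B_z$ is in NP with polynomial advice depending only on $m$. For all large $m$ and all $z$, we have $\chi(z)\in B_z\ne\{0,1\}^r$.

*Proof.* The advice consists of the policy's circuits, and the witness is $w$. The policy solves the instance with body $F_z$ and initial state $(L,y_0)$. Proposition B.1(2) and (4) then give $\chi(z)\in B_z$.

Now fix $z$ and $w=(b,t,u,j)$, and choose $\sigma$ uniformly. Computing the field new from $\sigma_b$ takes $d+1$ evaluations of $G$, one at each node on the path to leaf $t-1$. The rest of $Y(\sigma,w)$ is a function of $w$, of $\sigma_{1-b}$, and of the labels of the siblings along this path. In particular, a label on the path is used only as the input to its own evaluation of $G$.

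Replace the outputs of these $d+1$ evaluations by independent uniform strings, one at a time from the root down. At each replacement, the input is uniform and is used nowhere else. The test and the remaining computation form a circuit of size polynomial in $m$, which is less than $2^{\kappa^\delta}=2^{3d}$. Each replacement thus changes the acceptance probability by at most $2^{-3d}$.

After the last replacement the field new is uniform, so (3) gives

$$\Pr_\sigma[\mathrm{Inv}_{2L}(Y(\sigma,w))\text{ accepts}]\le(d+1)2^{-3d}+2^{-\kappa}\le(d+2)2^{-3d}.$$

A union bound over the tags yields $\Pr[\sigma\in B_z]\le2(\kappa+1)(d+2)2^{-d}<1$. □

#### B.3.3 EXCLUDED VECTORS COLLAPSE THE HIERARCHY

**Proposition B.3.** If sets $B_z$ as in Proposition B.2 exist, then $\chi\in\mathrm P^{\Sigma_3^p}/\mathrm{poly}$.

*Proof.* Let $q=r^2$. For a sequence $U=(x_1,\dots,x_{2q})$ of $m$-bit strings, let $\mathcal L(U)$ consist of the vectors $v\in\{0,1\}^{2q}$ such that

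$$(v_{i_1},\dots,v_{i_r})\in B_{(x_{i_1},\dots,x_{i_r})}\quad\text{for all tuples of distinct indices }i_1,\dots,i_r.$$

This set contains the true labeling $\chi(U)$. None of its projections to $r$ coordinates is the full cube, so $|\mathcal L(U)|\le(2q+1)^r$.

Let $v^U$ be the lexicographically first member of $\mathcal L(U)$ that is correct on the first $q$ coordinates. Given the advice, membership in $\mathcal L(U)$ is a $\Pi_2^p$ condition. So $v^U$ can be computed from $U$ and the first $q$ true labels by prefix search with a $\Sigma_3^p$ oracle.

Draw the $x_i$ independently from any distribution $D$. Then swap $x_i$ and $x_{q+i}$ with probability $1/2$, independently for each $i\le q$. The swaps preserve the distribution of $U$ and permute the coordinates of $\mathcal L(U)$ accordingly. A fixed labeling with at least $q/4$ errors has all of them placed in the second half with probability at most $2^{-q/4}$. For large $m$,

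$$\Pr[v^U\text{ has at least }q/4\text{ errors}]\le(2q+1)^r2^{-q/4}\le1/12.$$

The expected fraction of errors in the second half is therefore at most $1/3$. By averaging, we can fix an index $i>q$ and all strings other than $x_i$ so that the map $x_i\mapsto v^U_i$ has error at most $1/3$ under $D$. Call any map of this form a *voter*. A voter is described by polynomially many bits, including the first $q$ true labels.

Since $D$ was arbitrary, the minimax theorem gives a distribution over voters that errs with probability at most $1/3$ on each $x\in\{0,1\}^m$. By Hoeffding's inequality and a union bound, some list of $O(m)$ voters has a correct majority on every $x$. Add this list to the advice. □

It follows that $\Pi_4^p\subseteq\mathrm{PSPACE}\subseteq\Sigma_4^p/\mathrm{poly}$, so the polynomial hierarchy collapses. This contradiction proves Theorem 6.1. □

### B.4 PROOF OF THEOREM 6.2

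#### B.4.1 LOWER BOUND

Let $\kappa=n$, and consider the locked body

$$F(v,\mathrm{new},\mathrm{old})=(v',G(k),\mathrm{new}),\qquad\text{where }(v',k)=G(v).$$

The sampler draws $v_0$ uniformly and outputs the initial state $(L,y_0)$ with $y_0=F^2(v_0,0,0)$. Writing $(v_i,k_i)=G(v_{i-1})$, we have

$$y_a=(v_{a+2},\,G(k_{a+2}),\,G(k_{a+1})).$$

Take an efficient policy with horizon $H$ and $O(\log n)$ bits of memory. The test $\mathrm{Inv}_H$ draws the policy's seed itself and runs in polynomial time.

Choose $a\in\{0,\dots,H\}$ uniformly. Replace $G(v_0),\dots,G(v_{a+1})$ and then $G(k_{a+2})$ by uniform strings, in this order. At each replacement, the input is uniform and is used nowhere else. There are polynomially many replacements, so the acceptance probability on $y_a$ changes negligibly. Otherwise, choosing a replacement at random would give a distinguisher for $G$.

After the last replacement, (3) applies. Thus $\sum_{a\le H}\Pr[\mathrm{Inv}_H(y_a)\text{ accepts}]$ is negligible. Averaging Proposition B.1(1) over $v_0$ and the policy's seed proves the lower bound. □

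#### B.4.2 UPPER BOUND

Let $R$ be the coins of the sampler, and let $s_0,a_0,\dots,s_\tau$ be the plan returned for the sampled instance. Choose a polynomially bounded power of two $K=K(n)$ with $\tau\le K$ for all $R$. For $0\le t<K$, define $f_n(R,t)=s_t$ if $t<\tau$, and $f_n(R,t)=\bot$ otherwise.

Put $H=2Kn^c$. Let $I$ be a distributional inverter for $f_n$ whose error is at most $\varepsilon=1/(2KHn^c)$ for infinitely many $n$.

Define a predictor $\pi$ as follows. In state $s$, compute $(R',t')=I(1^n,s)$. If $f_n(R',t')=s$, output action number $t'$ of the plan for $R'$, which is applicable in $s$. Otherwise stop.

Apply this decoding to the two distributions in the guarantee for $I$, with $\bot$ always decoded to "stop". The true preimage gives the pair $(s,a)$ with probability $\mu(s,a)/K$. The inverter gives it with probability $\mu(s)\pi(a\mid s)/K$. These distributions are at distance $\eta/K$, and decoding cannot increase distance. Hence $\eta\le K\varepsilon=1/(2Hn^c)$.

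Now take $V_\rho$ from Theorem 5.1. The policy stops if $V_\rho(s)=\infty$, and otherwise takes the first action that decreases $V_\rho$. It is efficient, because a fixed domain has polynomially many ground actions. For a fixed seed it is deterministic and cycle-free. It fails with probability at most $\eta+K/H\le n^{-c}$, and its expected number of steps is at most $\mathbb E\tau+\eta H\le\mathbb E\tau+n^{-c}$. □
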